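# A square-root bound for the curve of limits of a hierarchical fixed point iteration in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bnouhachem and Chen proposed an iteration for a variational inequality, a generalized mixed equilibrium problem, and a hierarchical fixed point problem. Its limit does not depend on the upper-level mapping $S$, whose weight is asymptotically negligible. If $S$ is given relative weight $b$ and the inner steps are fixed, the limit is a point $z(b)$. We ask how many distinguishable limits the parameter $b$ can produce. In $\mathbb R^d$, when the hierarchical problem is solvable, we prove that $b\mapsto z(b)$ makes $O(\varepsilon^{-256\sqrt d})$ jumps of size $\varepsilon$. The exponent is independent of the condition numbers of the operators. Thus the curve of limits has upper box dimension $O(\sqrt d)$, although counting volumes gives only $d$. For large $d$ we construct examples of upper box dimension at least $cd^{1/3}$. Corresponding bounds follow for viscosity paths, nested constraint sets, and vertical curves in Heisenberg groups. The exact order between $d^{1/3}$ and $d^{1/2}$ is not determined.

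## 1 Introduction

Let $C$ be a nonempty closed convex subset of $\mathbb R^d$. Given $F_1:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $D:C\to\mathbb R^d$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$F_1(x,y)+\varphi(y)-\varphi(x)+\langle Dx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
The case $F_1=0$, $\varphi=0$, with an operator $A$ in place of $D$, is the variational inequality with solution set $VI(C,A)$. For a nonexpansive $T:C\to C$, let $\Gamma$ be the set of solutions of (1.1) that lie in $VI(C,A)\cap\operatorname{Fix}(T)$. For a second nonexpansive mapping $S$, the hierarchical fixed point problem over $\Gamma$ asks for $x^*\in\Gamma$ with
$$\langle x^*-Sx^*,y-x^*\rangle\ge0,\qquad\forall y\in\Gamma.\tag{1.2}$$

In 2014, Bnouhachem and Chen [1] combined these problems in a variant of Yamada's hybrid steepest-descent method [3]. A strongly monotone operator $G=\mu F-\rho U$ enters with weight $\alpha_n$, and $S$ enters with weight $\beta_n$. They assume $\beta_n/\alpha_n\to0$, and the limit in their theorem does not involve $S$. If instead $\beta_n/\alpha_n\to b<\infty$, the limit is the unique $z(b)\in\Gamma$ such that
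$$\langle Gz(b)+b(I-S)z(b),\,y-z(b)\rangle\ge0,\qquad\forall y\in\Gamma.\tag{1.3}$$
This dependence on the ratio is familiar from related schemes [4, 5]. It raises the following question.

*How large can the set $Z=\{z(b):b\ge0\}$ be? By tuning the weight of $S$, can one obtain nearly as many $\varepsilon$-separated limits as a ball of $\mathbb R^d$ can hold?*

Such curves need not be short: Bolte and Pauwels [6] give a planar Tikhonov path of infinite length. Körnlein [7] and Kohlenbach and Pinto [8] obtained rates of metastability for hybrid steepest descent and viscosity methods. For solutions on nested subspaces, Feischl [9], Gantumur [10], and Feischl and Niederkofler [11] obtained polynomial variation estimates. These bounds deteriorate with the contraction or stability constant. The only exponent we know that is free of such constants comes from counting volumes, and it grows linearly in $d$.

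In this paper we show that the largest possible exponent is unbounded in $d$ but is $O(\sqrt d)$. The main step is Lemma 3.3. It says that if $a_1,\dots,a_N$ lie in the unit ball of a $q$-dimensional symplectic space and $\omega(a_i,a_j)\ge\delta$ for all $i<j$, then
$$\log N=O\big(\sqrt q\,\log(q/\delta)\big).$$
Counting volumes gives $O(q\log(2/\delta))$. The factorization-norm argument for the approximate rank of the greater-than matrix, as in Alon, Lee, Shraibman and Vempala [12], gives $O(\sqrt q/\delta)$, which yields no polynomial bound in $1/\delta$.

Our proof studies a minimizer of an entropy-penalized functional. Its control of third moments through the stability of a covariance matrix is in the spirit of Eldan [13], and its loss of the square root of the rank recalls Lovett [14]. The examples insert the low-rank matrices of [12] into a self-similar set in the Heisenberg group. Antonelli and Young [15] earlier constructed vertical curves of dimension greater than two in the first Heisenberg group.

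## 2 Preliminaries

We use the data of [1], with fixed inner steps.

**Assumption 2.1**

- (A1) $F_1$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The function $\varphi$ is convex and lower semicontinuous. Either $C$ is bounded or the coercivity condition (B1) of [1] holds.
- (A2) $D$ and $A$ are inverse strongly monotone with constants $\theta_D$ and $\theta_A$, and $0<r<2\theta_D$, $0<\lambda<2\theta_A$.
- (A3) $S,T:C\to C$ are nonexpansive and $\Gamma\ne\emptyset$.
- (A4) $F:C\to C$ is $k$-Lipschitzian and $\eta$-strongly monotone, and $U:C\to C$ is $\tau$-Lipschitzian. Moreover $0<\mu<2\eta/k^2$, $\rho\ge0$, and $\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu k^2)}$.

Put $\vartheta=\nu-\rho\tau$ and $L=\mu k+\rho\tau$. Since $\nu\le\mu\eta$, the operator $G$ is $\vartheta$-strongly monotone and $L$-Lipschitzian. Let $T_r$ be the resolvent of $F_1$ and $\varphi$. It is firmly nonexpansive, and the fixed points of $T_r(I-rD)$ are the solutions of (1.1) [2]. Set
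$$V=P_C(I-\lambda A)\,T_r(I-rD).$$

**Lemma 2.1** *$V$ is nonexpansive, $V$ fixes every point of $\Gamma$, and $\operatorname{Fix}(TV)=\Gamma$. In particular, $\Gamma$ is closed and convex.*

*Proof* The mappings $T_r(I-rD)$ and $P_C(I-\lambda A)$ are averaged [17, Chapter 4] and fix every $y\in\Gamma$. Each strictly decreases the distance to $y$ of any point that it moves. If $TVx=x$, neither can move $x$, and then $Tx=x$. □

**Lemma 2.2** [3] *For $0<t<1$, the mapping $I-t\mu F$ is $(1-t\nu)$-Lipschitzian on $C$.*

**Lemma 2.3** [18] *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+e_n$, where $t_n\in(0,1)$ and $\sum t_n=\infty$. If $e_n=o(t_n)$ or $\sum|e_n|<\infty$, then $s_n\to0$.*

**Lemma 2.4** [19] *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.5** [20] *Given $M\ge2$ vectors of norm at most one in a Euclidean space and $0<\varepsilon<1$, there is a linear map into $\mathbb R^n$, with $n=O(\varepsilon^{-2}\log M)$, that changes their inner products by at most $\varepsilon$.*

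For even $q$, equip $\mathbb R^q$ with the form $\omega(a,a')=a^\top J_0a'$, where $J_0=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. For an invertible skew matrix $W$, call a positive semidefinite matrix $P$ *$W$-admissible* if
$$(x^\top Wy)^2\le(x^\top Px)(y^\top Py),\qquad\forall x,y.$$
For positive definite $Q$, let $\Theta(Q)$ be the infimum of $\operatorname{tr}(PQ)$ over all $J_0$-admissible $P$. The Frobenius norm is written $\|\cdot\|_F$.

**Lemma 2.6** *Let $W=Q^{1/2}J_0Q^{1/2}$ have polar decomposition $W=J\Lambda$. Then $\Lambda$ is $W$-admissible and $\Theta(Q)=\operatorname{tr}\Lambda$. Hence $\Theta$ is continuous and increasing, and $\Theta(sI)=sq$.*

*Proof* The matrix $J$ is orthogonal, skew, and commutes with $\Lambda$. Thus $x^\top Wy=(\Lambda^{1/2}x)^\top J(\Lambda^{1/2}y)$, so $\Lambda$ is $W$-admissible. Let $(u_j)$ be an orthonormal eigenbasis of $\Lambda$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_q$, and put $w_j=J^\top u_j$. Then
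$$W=\sum_j\sigma_ju_jw_j^\top.\tag{2.1}$$
Every $W$-admissible $P$ satisfies $2\sigma_j\le u_j^\top Pu_j+w_j^\top Pw_j$, so $\operatorname{tr}P\ge\operatorname{tr}\Lambda$. Finally, $P\mapsto Q^{1/2}PQ^{1/2}$ maps the $J_0$-admissible matrices onto the $W$-admissible ones. □

## 3 The method and some properties of its limits

Assumption 2.1 is in force wherever the data of the iteration appear.

**Algorithm 3.1** Starting from $x_0\in C$, compute
$$y_n=\beta_nSx_n+(1-\beta_n)Vx_n,$$
$$x_{n+1}=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)Ty_n\big].$$
The weights lie in $(0,1)$ and satisfy:

- (a) $\alpha_n\to0$, $\gamma_n\to0$, $\alpha_n+\gamma_n<1$, and $\sum\alpha_n=\infty$;
- (b) the three sequences of weights have bounded variation;
- (c) $\beta_n/\alpha_n\to b\in[0,\infty)$.

**Remark 3.1** For $b=0$ this is the method of [1] with constant inner steps. The next lemma is proved by a standard argument, which we include in order to identify the limit.

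**Lemma 3.1** *The sequence $\{x_n\}$ converges to $z(b)$.*

*Proof* By Lemma 2.2, the map $x_n\mapsto x_{n+1}$ is $(1-\vartheta\alpha_n)$-Lipschitzian. It moves a given point of $\Gamma$ by $O(\alpha_n)$, so $\{x_n\}$ is bounded. Comparing consecutive steps gives
$$\|x_{n+1}-x_n\|\le(1-\vartheta\alpha_n)\|x_n-x_{n-1}\|+O\big(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|+|\gamma_n-\gamma_{n-1}|\big).$$
Hence $x_{n+1}-x_n\to0$. Also $x_{n+1}-TVx_n\to0$. By Lemma 2.1, all cluster points lie in $\Gamma$, and therefore $y_n-x_n\to0$.

Write $z=z(b)$. We have
$$\|y_n-z\|^2\le\|x_n-z\|^2+2\beta_n\langle Sz-z,y_n-z\rangle.$$
The projection inequality and Lemma 2.2 give
$$\|x_{n+1}-z\|^2\le\big[(\alpha_n\rho\tau+\gamma_n)\|x_n-z\|+(1-\gamma_n-\alpha_n\nu)\|y_n-z\|\big]\|x_{n+1}-z\|-\alpha_n\langle Gz,x_{n+1}-z\rangle.$$
Applying $2st\le s^2+t^2$ and combining these estimates, we obtain
$$\|x_{n+1}-z\|^2\le(1-\vartheta\alpha_n)\|x_n-z\|^2-2\alpha_n\langle Gz+b(z-Sz),x_n-z\rangle+o(\alpha_n).$$
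By (1.3), the last inner product has nonnegative lower limit. Lemma 2.3 finishes the proof. □

**Lemma 3.2** *If $0\le b<b'$, then*
$$\langle Gz(b),z(b')-z(b)\rangle\ge0.\tag{3.1}$$
*If $x^*$ solves (1.2), then $\|z(b)-x^*\|\le\|Gx^*\|/\vartheta$ for all $b$.*

*Proof* Put $z=z(b)$, $z'=z(b')$ and $B=I-S$, which is monotone. By (1.3),
$$\langle Gz+bBz,z'-z\rangle\ge0\ge\langle Gz'+b'Bz',z'-z\rangle.$$
Multiply the first expression by $b'$, the second by $b$, and subtract. This gives
$$(b'-b)\langle Gz,z'-z\rangle\ge b\langle Gz'-Gz,z'-z\rangle+bb'\langle Bz'-Bz,z'-z\rangle\ge0.$$
Next, (1.3), monotonicity and (1.2) give $\langle Gz,x^*-z\rangle\ge b\langle Bz,z-x^*\rangle\ge0$. Hence $\vartheta\|z-x^*\|^2\le\langle Gx^*,x^*-z\rangle$. □

We now prove the main estimate.

**Lemma 3.3** *Let $q$ be even and $0<\delta\le1$. If $a_1,\dots,a_N$ lie in the unit ball of $\mathbb R^q$ and $\omega(a_i,a_j)\ge\delta$ for all $i<j$, then*
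$$N\le4\big(100\,q^{3/2}/\delta\big)^{64\sqrt q}.$$

*Proof* Put
$$\kappa=\frac1{8\sqrt q},\qquad \xi=\Big(\frac{\delta}{70q^{3/2}}\Big)^2.$$
For a probability vector $p$ on $\{1,\dots,N\}$, let $Q_p=\xi I+\sum_ip_ia_ia_i^\top$, so that $\xi I\preceq Q_p\preceq2I$. Let $\operatorname{Ent}(p)=-\sum_i p_i\log p_i$. Choose $p$ to minimize the continuous function
$$\Psi(p)=\log\Theta(Q_p)+\frac1q\log\det Q_p-\kappa\operatorname{Ent}(p).$$
We shall show that $p$ has an atom of mass at least $1/2$.

Write $Q=Q_p$ and $\Theta=\Theta(Q)$, and use the notation of Lemma 2.6 and (2.1), with $\sigma=\sigma_1$. Let $X=Q^{-1/2}a_i$, where $i$ has law $p$, and let $\mathbb E$ denote expectation. With $R=\xi Q^{-1}$, we have
$$\Sigma:=\mathbb E\,XX^\top=I-R,\qquad0\preceq R\preceq I.$$
Put $\chi=\operatorname{tr}(\Lambda R)$. For a unit vector $e$,
$$\langle\Lambda Q^{-1/2}e,Q^{-1/2}e\rangle\le\|WQ^{-1/2}e\|\,\|Q^{-1/2}e\|\le\sqrt{2/\xi},$$
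because $WQ^{-1/2}=Q^{1/2}J_0$. Summing over an orthonormal basis gives
$$\chi\le q\sqrt{2\xi}.\tag{3.2}$$

*Step 1: stability of the covariance.* Let $\psi$ be a function of $i$ with $\mathbb E\psi=0$, and put $\Delta=\mathbb E[\psi XX^\top]$. For small $t$, the vectors $p^\pm=(1\pm t\psi)p$ are probability vectors, and $Q_{p^\pm}=Q^{1/2}(I\pm t\Delta)Q^{1/2}$. Write $\Theta_\pm=\Theta(Q_{p^\pm})$. Expanding the inequality $\Psi(p^+)+\Psi(p^-)\ge2\Psi(p)$ gives
$$0\le\log\frac{\Theta_+\Theta_-}{\Theta^2}-\frac{t^2}q\|\Delta\|_F^2+\kappa t^2\,\mathbb E\psi^2+O(t^4).\tag{3.3}$$
For every $W$-admissible $P$, we have
$$\Theta_\pm\le\operatorname{tr}\big(P(I\pm t\Delta)\big).\tag{3.4}$$
The choice $P=\Lambda$ shows that $\Theta_+\Theta_-\le\Theta^2$. Hence $\|\Delta\|_F^2\le\kappa q\,\mathbb E\psi^2$. After subtracting means, it follows that every function $\psi$ satisfies
$$\big\|\mathbb E[\psi\,(XX^\top-\Sigma)]\big\|_F^2\le\kappa q\,\mathbb E\psi^2.\tag{3.5}$$

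*Step 2: the largest singular value.* We claim that
$$\sigma\le\kappa\Theta+\chi.\tag{3.6}$$
The plane $\Pi$ spanned by $u_1,w_1$ is invariant under $J$, and $\Lambda=\sigma I$ on it. Let $K$ act as a reflection on $\Pi$ and as zero on $\Pi^\perp$. The matrix $e^{sK/2}$ has determinant one on $\Pi$ and is the identity on $\Pi^\perp$, so it preserves the form $x^\top Wy$. Thus $P_s=e^{sK/2}\Lambda e^{sK/2}$ is $W$-admissible. For centered $\psi$, put $\zeta=\operatorname{tr}(K\Delta)$. Then
$$\operatorname{tr}\big(P_s(I\pm t\Delta)\big)=\Theta\pm t\operatorname{tr}(\Lambda\Delta)+\sigma(s^2\pm st\zeta)+O(|s|^3+|t|s^2).$$
Taking $s=\mp t\zeta/2$ in (3.4) yields
$$\tfrac12(\Theta_++\Theta_-)\le\Theta-\tfrac14\sigma t^2\zeta^2+O(|t|^3).$$
By (3.3), $\sigma\zeta^2\le2\kappa\Theta\,\mathbb E\psi^2$. With $\psi=X^\top KX-\mathbb E[X^\top KX]$, this gives
$$\operatorname{Var}(X^\top KX)\le2\kappa\Theta/\sigma.$$

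Let $X_1,X_2$ be the coordinates of $X$ along $u_1,w_1$. Apply this bound to $X_1^2-X_2^2$ and to $2X_1X_2$, and add. Writing $\Sigma_\Pi$ and $R_\Pi$ for the compressions to $\Pi$, we obtain
$$\frac{4\kappa\Theta}\sigma\ge\mathbb E(X_1^2+X_2^2)^2-(\Sigma_{11}-\Sigma_{22})^2-4\Sigma_{12}^2\ge4\det\Sigma_\Pi.$$
Since $\det\Sigma_\Pi\ge1-\operatorname{tr}R_\Pi\ge1-\chi/\sigma$, this proves (3.6).

*Step 3: use of the ordering.* We claim that
$$\chi>\kappa\Theta/3.\tag{3.7}$$
Suppose not. Then $3\chi\le\Theta/8$, and (3.6) gives $\sigma\le\Theta/(6\sqrt q)$.

Let $i_0$ be a median of $p$ with $p_{i_0}>0$. Put $\psi_0(i)=-1$ for $i<i_0$ and $\psi_0(i)=1$ for $i>i_0$. Choose $\psi_0(i_0)\in[-1,1]$ so that $\mathbb E\psi_0=0$. Let $X_-,X_+$ be independent versions of $X$ whose indices have laws $(1-\psi_0)p$ and $(1+\psi_0)p$. Define
$$Y=X_-^\top WX_+,\qquad Y'=X_-^\top JX_+.$$
The first index never exceeds the second, so $Y\ge0$. The Cauchy–Schwarz inequality therefore gives
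$$(\mathbb E[YY'])^2\le\mathbb E[Y]\;\mathbb E[Y(Y')^2].\tag{3.8}$$
We estimate the three expectations in turn.

First, the means $m_\pm=\mathbb EX_\pm$ satisfy $\|m_\pm\|^2\le2$, since $\mathbb E\,X_\pm X_\pm^\top\preceq2I$. Thus
$$\mathbb E[Y]\le2\sigma\le\frac{\Theta}{3\sqrt q}.\tag{3.9}$$

Second, write $\mathbb E\,X_\pm X_\pm^\top=I+B_\pm$. Here $B_\pm=-R\pm\Delta_0$, and $\|\Delta_0\|_F^2\le\kappa q$ by (3.5). By independence,
$$\mathbb E[YY']=\operatorname{tr}\big(W^\top(I+B_-)J(I+B_+)\big)=\Theta-2\chi+\operatorname{tr}(W^\top B_-JB_+).$$
Since $W^\top=\Lambda^{1/2}J^\top\Lambda^{1/2}$, the last trace has absolute value at most
$$\tfrac12\big(\|\Lambda^{1/2}B_-\|_F^2+\|\Lambda^{1/2}B_+\|_F^2\big)=\|\Lambda^{1/2}R\|_F^2+\|\Lambda^{1/2}\Delta_0\|_F^2\le\chi+\sigma\kappa q.$$
Consequently,
$$\mathbb E[YY']\ge\Theta-\frac\Theta8-\frac\Theta{48}\ge\frac{5\Theta}6.\tag{3.10}$$

Third, for a unit vector $u$, put
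$$M_\pm(u)=\mathbb E[\langle u,X_\pm\rangle X_\pm X_\pm^\top]=\langle u,m_\pm\rangle\Sigma+\mathbb E\big[(1\pm\psi_0)\langle u,X\rangle(XX^\top-\Sigma)\big].$$
By (3.5) and $\|\Sigma\|_F^2\le q$,
$$\|M_\pm(u)\|_F^2\le2q\langle u,m_\pm\rangle^2+8\kappa q.$$
Using (2.1) and the orthonormality of $(u_j)$ and of $(w_j)$, we get
$$\begin{aligned}\mathbb E[Y(Y')^2]&=\sum_j\sigma_j\operatorname{tr}\big(M_-(u_j)\,J\,M_+(w_j)\,J^\top\big)\\&\le\tfrac12\sum_j\sigma_j\big(\|M_-(u_j)\|_F^2+\|M_+(w_j)\|_F^2\big)\\&\le4\sigma q+8\kappa q\Theta\le\tfrac53\sqrt q\,\Theta.\end{aligned}\tag{3.11}$$
Substituting (3.9)–(3.11) into (3.8) gives $25/36\le5/9$. This contradiction proves (3.7).

*Step 4: counting.* By (3.2) and (3.7),
$$\Theta<24\sqrt2\,q^{3/2}\sqrt\xi<\delta/2.$$
Since $\Lambda$ is $W$-admissible,
$$\delta\big(1-\max_ip_i\big)\le\sum_{i,j}p_ip_j|\omega(a_i,a_j)|\le\mathbb E[X^\top\Lambda X]\le\Theta.$$
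So $\max_i p_i\ge1/2$, and $\operatorname{Ent}(p)\le\log2+\frac12\log N$.

The sum of the first two terms of $\Psi$ always lies between $\log(q\xi^2)$ and $\log(4q)$. Comparing $p$ with the uniform distribution gives
$$\kappa\big(\tfrac12\log N-\log2\big)\le2\log(2/\xi)\le4\log(100q^{3/2}/\delta),$$
which is the assertion. □

**Lemma 3.4** *Let $G$ be $\vartheta$-strongly monotone and $L$-Lipschitzian, and let $0<\varepsilon\le1$. Suppose that $x_0,\dots,x_N\in\mathbb R^d$ lie in a ball of radius $R_0$, that $\|Gx_i\|\le R_0$, and that*
$$\langle Gx_i,x_j-x_i\rangle\ge0\quad(i<j),\qquad\|x_{i+1}-x_i\|\ge\varepsilon\quad(i<N).$$
*Then $N\le K_0\varepsilon^{-256\sqrt d}$, where $K_0$ depends only on $d,\vartheta,L,R_0$.*

*Proof* After a translation, the ball is centered at zero. Put $g_i=Gx_i$ and
$$a_i=\big((g_i,1),\,(x_i,\langle g_i,x_i\rangle)\big)\in\mathbb R^{2d+2}.$$
Then $\|a_i\|\le1+R_0^2$. Fix $i<j$ and write
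$$h=\omega(a_i,a_j)=\langle g_i+g_j,x_j-x_i\rangle.$$
The hypotheses give $h\ge\vartheta\|x_j-x_i\|^2$ and $h\ge\langle g_i,x_j-x_i\rangle$. With $s=\|x_{i+1}-x_i\|$, they also give
$$\vartheta s^2\le\langle g_{i+1},x_{i+1}-x_i\rangle\le\langle g_{i+1},x_j-x_i\rangle\le h+Ls\sqrt{h/\vartheta}.$$
Hence $h\ge\vartheta\varepsilon^2/(2+L^2/\vartheta^2)$. Apply Lemma 3.3 to the vectors $a_i/(1+R_0^2)$, and use $128\sqrt{2d+2}\le256\sqrt d$. □

For the lower bound, order $\mathcal T=\{1,\dots,N\}^{\{0,1,2,\dots\}}$ lexicographically. For $s\ne t$, let $l(s,t)$ be the first index at which $s$ and $t$ differ.

**Lemma 3.5** *Let $N\ge2$, and suppose that $c_i,c_i'\in\mathbb R^n$ satisfy*
$$\big|\langle c_i,c_j'\rangle-\mathbf 1_{\{i<j\}}\big|\le\tfrac14,\qquad1\le i,j\le N.\tag{3.12}$$

*(a) There are maps $v:\mathcal T\to\mathbb R^{2n}$ and $h:\mathcal T\to\mathbb R$ and a constant $K_1$ such that, for $s<t$ and $l=l(s,t)$,*
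$$K_1^{-1}32^{-l}\le\|v(t)-v(s)\|\le K_132^{-l},\qquad|h(t)-h(s)|\le K_132^{-l},$$
$$H(s,t):=h(t)-h(s)+\omega(v(s),v(t))\ge\tfrac12\,32^{-2l}.$$
*In particular, $v(\mathcal T)$ has Hausdorff dimension at least $\frac15\log_2N$.*

*(b) For $d\ge2n+1$, there are an affine strongly monotone $F:\mathbb R^d\to\mathbb R^d$ and a continuous $x:\mathcal T\to\mathbb R^d$, whose first $2n$ coordinates are $v$, such that $\langle Fx(s),x(t)-x(s)\rangle>0$ for $s<t$.*

*(c) For $N=2^m$, vectors satisfying (3.12) exist with $n=O(m^3)$.*

*Proof* (a) Put $v_i=\sqrt2(c_i,c_i')$, so that $1\le\omega(v_i,v_j)\le3$ for $i<j$. Define
$$v(t)=\sum_{j\ge0}32^{-j}v_{t_j},\qquad h(t)=-\sum_{0\le j<j'}32^{-j-j'}\omega(v_{t_j},v_{t_{j'}}).$$
The upper bounds follow by summing geometric series.

Suppose first that $l=0$. The leading term of $H(s,t)$ is $\omega(v_{s_0},v_{t_0})\ge1$. The other terms total at most $6((32/31)^2-1)<1/2$ in absolute value. Also,
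$$|\omega(v(t)-v(s),v_{t_0})|\ge1-6/31.$$
This proves both lower bounds for $l=0$.

In general, let $t'$ be obtained from $t$ by deleting its first $l$ digits. Then
$$v(t)=w+32^{-l}v(t'),\qquad h(t)=h_0-32^{-l}\omega(w,v(t'))+32^{-2l}h(t'),$$
where $w$ and $h_0$ depend only on the deleted digits. Thus $H(s,t)=32^{-2l}H(s',t')$, and the general case follows. The dimension bound follows from the mass distribution principle, applied to the uniform product measure on $\mathcal T$.

(b) Write points of $\mathbb R^d$ as $(v,u,y)\in\mathbb R^{2n}\times\mathbb R\times\mathbb R^{d-2n-1}$. For small $\eta>0$, put
$$F(v,u,y)=\eta(v,u,y)+(J_0^\top v,1,0).$$
This operator is $\eta$-strongly monotone. Let $x(t)=(v(t),u(t),0)$, where
$$u(t)=\eta^{-1}\Big(\sqrt{1+2\eta h(t)-\eta^2\|v(t)\|^2}-1\Big).$$
Then $u(t)+\frac\eta2\|x(t)\|^2=h(t)$. Moreover $\|x(t)-x(s)\|\le K_232^{-l}$, with $K_2$ independent of small $\eta$. Therefore
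$$\langle Fx(s),x(t)-x(s)\rangle=H(s,t)-\tfrac\eta2\|x(t)-x(s)\|^2,$$
which is positive once $\eta K_2^2<1$.

(c) This bound is from [12]; we recall the argument. Identify the indices with binary words of length $m$, and take orthonormal vectors $e_w$ indexed by the shorter words. Let $c_i$ be the sum of the $e_w$ for which $w0$ is a prefix of $i$. Define $c_i'$ in the same way using $w1$. These vectors have norm at most $\sqrt m$, and $\langle c_i,c_j'\rangle=\mathbf 1_{\{i<j\}}$. Divide them by $\sqrt m$, apply Lemma 2.5 with $\varepsilon=1/(4m)$, and rescale. □

The upper box dimension of a bounded set is $\limsup_{\varepsilon\to0}\log N_\varepsilon/\log(1/\varepsilon)$, where $N_\varepsilon$ is the largest size of an $\varepsilon$-separated subset.

**Theorem 3.1** *Let $z(b)$ be the limit of Algorithm 3.1, and let $Z=\{z(b):b\ge0\}$.*

*(i) Suppose that Assumption 2.1 holds and that (1.2) has a solution $x^*$. If $0<\varepsilon\le1$, $b_0<\dots<b_N$, and $\|z(b_{i+1})-z(b_i)\|\ge\varepsilon$ for all $i<N$, then*
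$$N\le K_0\,\varepsilon^{-256\sqrt d},$$
*where $K_0$ depends only on $d,\vartheta,L$ and $\|Gx^*\|$. In particular, $Z$ has upper box dimension at most $256\sqrt d$.*

*(ii) There is an absolute constant $c>0$ such that, for all sufficiently large $d$, some data satisfying the hypotheses of (i) give a set $Z$ of upper box dimension at least $cd^{1/3}$. One can take $C=\mathbb R^d$, $T=I$, $F$ affine, and $A,D,U,F_1,\varphi$ all zero.*

*Proof* Part (i) follows from Lemmas 3.2 and 3.4.

For (ii), Lemma 3.5(c) allows us to choose $N=2^m$ with $2n+1\le d$ and $m\ge5cd^{1/3}$. Take $F$ and $x$ from Lemma 3.5(b), and fix an admissible $\mu$. With the other data as stated, $\Gamma=\mathbb R^d$ and $G=\mu F$. It remains to construct $S$.

For each $j\ge1$, consider the $N^{j^2}$ elements of $\mathcal T$ consisting of $j$ digits $N$, one digit $1$, an arbitrary word of length $j^2$, and then only digits $1$. Their images under $x$ are $K_1^{-1}32^{-j^2-j}$-separated. List all these images, for all $j$, as $y_1,y_2,\dots$ in the order inherited from $\mathcal T$. They converge to $y_\infty=x(N,N,\dots)$, and they form a set of upper box dimension at least $m/5$.

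Put $g_i=Gy_i$. Each number
$$\delta_i=\inf_{i<j\le\infty}\langle g_i,y_j-y_i\rangle$$
is positive, because the terms are positive and have a positive limit. Let $K_3$ bound all $\|g_i\|$ and all $|\langle g_j,y_j-y_i\rangle|$. Choose an increasing sequence $(b_i)$ with
$$b_i\ge4K_3^2/\delta_i,\qquad b_{i+1}\ge2K_3b_i/\delta_i.$$
Define $By_i=-g_i/b_i$ and $By_\infty=0$. For $i<j\le\infty$,
$$\langle By_j-By_i,y_j-y_i\rangle\ge\frac{\delta_i}{b_i}-\frac{K_3}{b_{i+1}}\ge\frac{\delta_i}{2b_i}\ge\frac{2K_3^2}{b_i^2}\ge\tfrac12\|By_j-By_i\|^2.$$
Thus $I-B$ is nonexpansive on these points. By Lemma 2.4, it extends to a nonexpansive mapping $S$ of $\mathbb R^d$. The point $y_\infty$ is fixed by $S$, so it solves (1.2). Finally, $Gy_i+b_i(I-S)y_i=0$, so $z(b_i)=y_i$ for every $i$. □

## 4 Applications

In this section $c$ denotes a positive absolute constant. We first consider the implicit viscosity method.

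**Corollary 4.1** *Let $f,S:C\to C$, where $f$ is a contraction and $S$ is nonexpansive with a fixed point. Define $x_t$ by*
$$x_t=tf(x_t)+(1-t)Sx_t,\qquad0<t\le1.$$
*As $t$ decreases, this path makes $O(\varepsilon^{-256\sqrt d})$ jumps of size $\varepsilon$. The contraction constant affects only the implied constant. For large $d$, some such path has upper box dimension at least $cd^{1/3}$.*

*Proof* The point $x_t$ solves (1.3) with $\Gamma=C$, $G=I-f$ and $b=(1-t)/t$. So Lemmas 3.2 and 3.4 apply. For the lower bound, take $f=I-\mu F$ in Theorem 3.1(ii). □

Next we keep $b=0$, as in [1], and add constraints instead.

**Corollary 4.2** *Let $G:C\to\mathbb R^d$ be Lipschitzian and strongly monotone. Consider a family of nonempty closed convex sets, totally ordered by inclusion and contained in a bounded subset of $C$. The solutions of the variational inequalities for $G$ over these sets form a set of upper box dimension at most $256\sqrt d$. For large $d$, this set can have Hausdorff dimension at least $cd^{1/3}$.*

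*Proof* Any finite set of solutions, listed from the largest constraint set to the smallest, satisfies the ordering condition of Lemma 3.4. For the lower bound, take $G=F$ and $x$ from Lemma 3.5. Then $x(s)$ is the solution over the closed convex hull of $\{x(t):t\ge s\}$. □

Lemma 3.3 also applies to the vertical curves studied in [15, 16]. Write the Heisenberg group as $\mathbb H_n=\mathbb R^{2n}\times\mathbb R$, with product
$$(v,h)(v',h')=(v+v',\,h+h'-\omega(v,v')).$$
Its Carnot–Carathéodory distance is comparable to $\|v'-v\|+|H|^{1/2}$, where $H=h'-h+\omega(v,v')$. In this metric $\mathbb H_n$ has Hausdorff dimension $2n+2$. Call a continuous curve $(v,h):[0,1]\to\mathbb H_n$ an *increasing vertical curve* if, for some $\ell>0$,
$$H(s,t)\ge\ell\,\|v(t)-v(s)\|^2,\qquad s<t.\tag{4.1}$$

**Corollary 4.3** *Every increasing vertical curve in $\mathbb H_n$ has Hausdorff dimension at most $256\sqrt n$, whatever the value of $\ell$. For large $n$, there is one of Hausdorff dimension at least $cn^{1/3}$.*

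*Proof* Along an $\varepsilon$-separated subset of the curve, (4.1) bounds $H(s,t)$ below by a constant multiple of $\varepsilon^2$. Also, $H$ is the symplectic product of the bounded vectors $(v,(1,h))\in\mathbb R^{2n}\oplus\mathbb R^2$. Lemma 3.3 now gives the upper bound.

For the lower bound, identify $\mathcal T$, preserving order, with a Cantor subset of $[0,1]$ containing both endpoints. The map $(v,h)$ of Lemma 3.5 satisfies (4.1) there. Extend it affinely across the gaps. The expression $H-\ell\|v'-v\|^2$ is concave in each of its two points, so (4.1) persists for points that are not in a common gap. Within a gap, $H$ scales linearly and $\|v'-v\|^2$ scales quadratically, so (4.1) holds there too. Since $(v,h)\mapsto v$ is Lipschitzian, Lemma 3.5(a) and (c) finish the proof. □

**Example 4.1** Every value $b\ge0$ occurs in Algorithm 3.1. Take
$$\alpha_n=\gamma_n=\frac1{n+3},\qquad\beta_n=\frac{b\alpha_n+\alpha_n^2}{1+b\alpha_n+\alpha_n^2}.$$
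All three sequences decrease to zero, and conditions (a)–(c) hold.

**Remark 4.1** Adding two instances of (1.3) gives
$$\vartheta\|z(b')-z(b)\|\le|b'-b|\,\|z(b)-Sz(b)\|.$$
So $z$ is locally Lipschitzian, and the complexity in Theorem 3.1(ii) accumulates only as $b\to\infty$. This is why that theorem uses box dimension.

**Remark 4.2** We have not optimized the constant $256$. Our bound for the box dimension improves on the volume bound $d$ only in high dimensions.

**Remark 4.3** The gap between $d^{1/3}$ and $d^{1/2}$ is tied to a known gap for matrices. The least $n$ permitted by (3.12) is an approximate rank of the greater-than matrix. It lies between constant multiples of $\log^2N$ and $\log^3N$ [12], and we know of no resolution of this gap. If it is $O(\log^2N)$, our construction shows that the order $\sqrt d$ in Theorem 3.1(i) is sharp. Any improvement of that theorem to $o(\sqrt d)$ would improve the lower bound for this rank.

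## 5 Conclusions

We have studied how the limit of the method of [1], with fixed inner steps in $\mathbb R^d$, depends on the relative weight of the hierarchical mapping. For solvable hierarchical problems and large $d$, the supremum of the upper box dimensions of the curves of limits lies between $cd^{1/3}$ and $256\sqrt d$. So no bound independent of $d$ holds for all data. Nevertheless, the curve occupies a vanishing proportion of the ambient dimension, however ill-conditioned the operators are. The exact order of growth remains open.

## References

1. Bnouhachem, A, Chen, Y: An iterative method for a common solution of generalized mixed equilibrium problems, variational inequalities, and hierarchical fixed point problems. Fixed Point Theory Appl. 2014, 155 (2014)
2. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. 12, 1401–1432 (2008)
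3. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland (2001)
4. Cianciaruso, F, Marino, G, Muglia, L, Yao, Y: On a two-step algorithm for hierarchical fixed point problems and variational inequalities. J. Inequal. Appl. (2009)
5. Shafiei, A, Kungurtsev, V, Mareček, J: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407
6. Bolte, J, Pauwels, E: Curiosities and counterexamples in smooth convex optimization. Math. Program. 195, 553–603 (2022)
7. Körnlein, D: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517
8. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981
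9. Feischl, M: Inf-sup stability implies quasi-orthogonality. arXiv:2008.12198
10. Gantumur, T: Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265
11. Feischl, M, Niederkofler, D: Quasi-orthogonality is a geometric property. arXiv:2611.25919
12. Alon, N, Lee, T, Shraibman, A, Vempala, S: The approximate rank of a matrix and its algorithmic applications. In: Proc. 45th ACM STOC, pp. 675–684 (2013)
13. Eldan, R: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 532–569 (2013)
14. Lovett, S: Communication is bounded by root of rank. J. ACM 63(1), Article 1 (2016)
15. Antonelli, G, Young, R: Vertical curves and vertical fibers in the Heisenberg group. Preprint (2024)
16. Antonelli, G, Young, R: Area of Hölder curves and coarea formula on the Heisenberg group. arXiv:2605.15987
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
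18. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. 66, 240–256 (2002)
19. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. 22, 77–108 (1934)
20. Johnson, WB, Lindenstrauss, J: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 189–206 (1984)
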